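\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\kk}{\mathsf k}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\Ol}{\Omega_{\mathrm{loc}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\overline\omega}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title[How fast can ambiguity shrink?]{How fast can ambiguity shrink?\\ An integral test for robust control with learning}
\author{Claude}
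\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast the ambiguity sets in the robust control framework of Neufeld and Sester may shrink as observations accumulate. We require that the robust value exceed the true value by at most an error that vanishes as the historical sample grows, uniformly over all horizons and all H\"older payoffs with values in $[0,1]$. For i.i.d.\ $\mathcal N(\theta,I_d)$ observations and radii $z_t/\sqrt t$ with $z_t\ge1$, the answer is given by the series $\sum_t t^{-1}z_t^{d-4}e^{-z_t^2/2}$. For almost every $\theta$, the error tends to its largest possible value where the series diverges, however the sets and radii depend on the path. Where the series converges, balls centred at the sample mean have vanishing error.

The same test, with $d=1$, governs $1$-Wasserstein balls around the empirical measure for every non-degenerate law on a compact interval, provided the radii are deterministic and $z_t$, measured in standard deviations, is non-decreasing. In these models, the usual confidence radii of order $t^{-1/2}$ therefore fail over long horizons. The test is weaker than Kolmogorov's: the guarantee can hold although the true law leaves the ambiguity set infinitely often. As an application, we show that the test decides whether a robust Kelly investor is ruined in a fair Black--Scholes market.
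\end{abstract}

\maketitle

\section{Introduction}

An agent who does not know the law of her environment can protect herself by optimizing against the worst law in an ambiguity set. The resulting robust value $\V$ is meant as a guarantee: it should not exceed the value $\V^\TR$ attainable under the true law. If she keeps observing the environment, she will also want the set to shrink. This paper locates the point at which these two wishes become incompatible.

Shrinking sets are the basis of \emph{adaptive robust control}. In \cite{BCCCJ} they are confidence regions for a parameter, and in \cite{BC1,BC2} they are Wasserstein balls around the empirical measure. Neufeld and Sester \cite{NS} give a framework that includes parametric and Wasserstein balls, allows non-concave H\"older payoffs, and lets both centres and radii depend on the whole path. Their Theorem~5.1 yields $\V\le\V^\TR$ if the true kernel belongs to the ambiguity set at every time and along every path. Balls that shrink around a sample mean or an empirical measure do not meet this hypothesis. This includes the adaptive sets of \cite[Section~7]{NS}, whose radius after $t$ one-dimensional observations is $H/\sqrt t$.

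Our goal is to determine how far this hypothesis can be relaxed, and hence how small the radii can be. Given $N$ historical observations, let $\Delta_N\in[0,1]$ be the supremum of $\V-\V^\TR$ over all horizons and all control problems of \cite{NS} with payoffs in $[0,1]$. Theorem~\ref{thm:crit} shows that $\Delta_N$ tends almost surely to $0$ or $1$. The limit is $0$ exactly when certain Hellinger-type discrepancies between the true kernels and the ambiguity sets are summable.

Our main result is Theorem~\ref{thm:gauss}. It concerns i.i.d.\ $\mathcal N(\theta,I_d)$ observations and \emph{arbitrary} ambiguity sets of the kind allowed in \cite{NS}, with $1$-Wasserstein diameter at most $2z_t/\sqrt t$, where $z_t\ge1$ may depend on the path. For almost every $\theta$, we have $\Delta_N\to1$ almost surely on the event that
\begin{equation}\label{eq:I}
\I_d:=\sum_{t\ge1}\frac{z_t^{\,d-4}}{t}\,e^{-z_t^2/2}
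\end{equation}
is infinite. On the event that it is finite, the ball of radius $z_t/\sqrt t$ centred at the sample mean gives $\Delta_N\to0$. So no estimator and no path-dependent choice of radii improves on this test. Theorem~\ref{thm:emp} proves the same test for the nonparametric adaptive sets of \cite{NS}, for every non-degenerate law on a compact interval and deterministic radii with non-decreasing $z_t$. In particular, the radii $H/\sqrt t$ give $\Delta_N=1$ for every $H$ and every $N$.

One might expect the threshold to be the one at which the true law eventually stays in the sets. It is not. For Gaussian balls centred at the sample mean and
\begin{equation}\label{eq:scale}
z_t^2=2\log\log t+c\log\log\log t\qquad\text{for large }t,
\end{equation}
eventual coverage requires $c>d+2$, whereas $\Delta_N\to0$ if and only if $c>d-2$.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:crit} contains the general criterion, and Section~\ref{sec:test} states the integral tests. Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:app} exhibits the failure in an investment problem. All proofs are in Section~\ref{sec:proofs}.

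\section{Setting}\label{sec:setting}

Let $\Ol\subseteq\R^d$ be closed and $\Omega^t:=(\Ol)^t$. On $(\Ol)^\N$ we write $\omega^t=(\omega_1,\dots,\omega_t)$, $\F_t:=\sigma(\omega^t)$, and $\bo_t:=t^{-1}\sum_{i\le t}\omega_i$. Time counts all observations, including the historical ones. We abbreviate $Q[g]:=\int g\,dQ$ and denote the $q$-Wasserstein distance by $d_{W_q}$.

\begin{asu}\label{asu}
For every $t\ge1$ the following holds.
\begin{itemize}
\item[(i)] The ambiguity set $\cP_t(\omega^t)$ is a non-empty, weakly compact set of laws on $\Ol$ with finite first moment. The correspondence $\cP_t$ is continuous for the weak topology, and Lipschitz for the Hausdorff distance induced by $d_{W_1}$.
\item[(ii)] The true law $\PP^\TR$ has a weakly continuous transition kernel $\omega^t\mapsto P^\TR_t(\omega^t)$.
\end{itemize}
\end{asu}

Part (i) is \cite[Assumption~2.4]{NS} with $p=0$. It holds for Wasserstein balls on convex $\Ol$ and for parametric balls, when the centres are Lipschitz and the radii are bounded and Lipschitz \cite[Theorems~4.1 and~4.3]{NS}.

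Fix a history $\omega^N$, $N\ge1$. As in \cite[Assumptions~2.1 and~2.3]{NS}, a \emph{problem} consists of:
\begin{itemize}
\item a horizon $T>N$;
\item non-empty compact action sets $\mathcal A_t(\omega^t)\subseteq\R^{m_t}$, $N\le t<T$, that are Lipschitz in the path for the Hausdorff distance;
\item a payoff $\Psi$ that is H\"older continuous in the future observations and actions. We require $0\le\Psi\le1$.
\end{itemize}
Controls $\mathbf a$ are Borel selectors of the action sets. Let $\mathfrak P$ be the set of laws of $(\omega_{N+1},\dots,\omega_T)$ obtained by composing Borel selectors of $\cP_N,\dots,\cP_{T-1}$. Let $\PP^\TR_{\omega^N}$ be the law obtained from the true kernels, with expectation $\E^\TR_{\omega^N}$. We set
\[
\V:=\sup_{\mathbf a}\inf_{\PP\in\mathfrak P}\E_\PP[\Psi(\mathbf a)],\qquad
\V^\TR:=\sup_{\mathbf a}\E^\TR_{\omega^N}[\Psi(\mathbf a)],\qquad
\Delta_N(\omega^N):=\sup_{\text{problems}}\big(\V-\V^\TR\big).
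\]

We use the dynamic programming principle of \cite[Theorem~3.1 and Lemma~8.1]{NS} in the following form. The functions $\Psi_T:=\Psi$ and
\begin{equation}\label{eq:dpp}
\Psi_t(\omega^t,a^t):=\sup_{a\in\mathcal A_t(\omega^t)}\ \inf_{Q\in\cP_t(\omega^t)}Q\big[\Psi_{t+1}\big((\omega^t,\cdot),(a^t,a)\big)\big]
\end{equation}
are continuous, where $a^t$ denotes the past actions. Moreover, $\V=\Psi_N$, and there is an optimal control $\mathbf a^*$ which attains the suprema in \eqref{eq:dpp} along every path.

\section{A criterion for the robust value to be a lower bound}\label{sec:crit}

Let $\mathcal G$ be the set of continuous functions $g:\Ol\to(0,\infty)$ such that $g$ and $1/g$ are bounded. For a law $P$ and a non-empty set of laws $\cQ$, define
\begin{equation}\label{eq:k}
\kk(P,\cQ):=1-\inf_{g\in\mathcal G}\Big(P[1/g]\,\sup_{Q\in\cQ}Q[g]\Big)\in[0,1].
\end{equation}
This plays the role of the squared Hellinger distance from $P$ to the convex hull of $\cQ$. By the Cauchy--Schwarz inequality,
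\begin{equation}\label{eq:hell}
\kk(P,\cQ)\le1-\Big(\int\sqrt{dP\,dQ}\Big)^2\qquad\text{for every }Q\in\cQ.
\end{equation}
In particular, $\kk(P,\cQ)=0$ if $P\in\cQ$. Put
\[
k_t:=\kk\big(P^\TR_t(\omega^t),\cP_t(\omega^t)\big),\qquad \mathcal D:=\Big\{\sum_tk_t=\infty\Big\}.
\]

\begin{thm}\label{thm:crit}
Let Assumption~\ref{asu} hold.
\begin{itemize}
\item[(i)] For every history $\omega^N$, every problem, and every $\kappa\in(0,\frac14]$,
\[
\V-\V^\TR\le\V-\E^\TR_{\omega^N}[\Psi(\mathbf a^*)]\le\PP^\TR_{\omega^N}\Big(\sum_{t=N}^{T-1}k_t>\kappa\Big)+4\sqrt\kappa .
\]
\item[(ii)] For every history, $\Delta_N(\omega^N)\ge\PP^\TR_{\omega^N}(\mathcal D)$. Lipschitz payoffs that do not depend on the actions suffice for this bound.
\item[(iii)] $\Delta_N\to\one_{\mathcal D}$ holds $\PP^\TR$-almost surely.
\end{itemize}
\end{thm}

The hypothesis of \cite[Theorem~5.1]{NS} forces $k_t\equiv0$. Theorem~\ref{thm:crit} identifies $\sum_tk_t<\infty$ as the weakest replacement under which the inequality $\V\le\V^\TR$ survives asymptotically.

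\section{The integral test}\label{sec:test}

\subsection{Arbitrary ambiguity sets for Gaussian observations}

Let $\Ol=\R^d$ and $P_\theta:=\mathcal N(\theta,I_d)$, and let the true law be $\PP_\theta:=P_\theta^{\otimes\N}$. Given Borel radii $\eps_t:\Omega^t\to[0,\infty)$, define $\I_d$ by \eqref{eq:I} with $z_t:=\max\{1,\sqrt t\,\eps_t\}$. The parametric ball centred at the sample mean is
\[
\mathcal B_t(\omega^t):=\{P_\vartheta:\|\vartheta-\bo_t\|\le\eps_t(\omega^t)\}.
\]

\begin{thm}\label{thm:gauss}
Let $(\cP_t)$ satisfy Assumption~\ref{asu}(i).
\begin{itemize}
\item[(i)] Suppose that $\cP_t(\omega^t)$ has $d_{W_1}$-diameter at most $2\eps_t(\omega^t)$ for all $t$ and $\omega^t$. Then, for Lebesgue-almost every $\theta$,
\[
\Delta_N\to1\qquad\PP_\theta\text{-almost surely on }\{\I_d=\infty\}.
\]
\item[(ii)] Suppose that $\cP_t(\omega^t)\supseteq\mathcal B_t(\omega^t)$ for all $t$ and $\omega^t$. Then, for Lebesgue-almost every $\theta$,
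\[
\Delta_N\to0\qquad\PP_\theta\text{-almost surely on }\{\I_d<\infty\}.
\]
\item[(iii)] Suppose that the radii are deterministic, and that either $\cP_t=\mathcal B_t$ for all $t$, or $\cP_t$ is the $q$-Wasserstein ball of radius $\eps_t$ around $P_{\bo_t}$ for all $t$, where $q\in\N$. Then the following holds $\PP_\theta$-almost surely for every $\theta$. If $\I_d=\infty$, then $\Delta_N=1$ for all $N$. If $\I_d<\infty$, then $\Delta_N\to0$.
\end{itemize}
\end{thm}

\begin{rem}
Part (i) covers Wasserstein balls of any order around any Lipschitz reference kernel, as well as the Gaussian balls with estimated variances of \cite[Proposition~4.5]{NS}. No monotonicity of the radii is needed. The exceptional null set in (i) cannot be removed, since $\cP_t=\{P_0\}$ gives $\Delta_N=0$ at $\theta=0$.
\end{rem}

\begin{rem}
For deterministic non-decreasing $z_t$, the test of Kolmogorov and Dvoretzky--Erd\H os \cite{DE} says that $\|\bo_t-\theta\|\le z_t/\sqrt t$ eventually if and only if $\sum_tt^{-1}z_t^de^{-z_t^2/2}<\infty$. The terms of $\I_d$ are smaller by the factor $z_t^4$. On the scale \eqref{eq:scale} with $d-2<c\le d+2$, the true law therefore leaves $\mathcal B_t$ infinitely often, and yet $\Delta_N\to0$. Taking $c=0$ shows that the radius $\sqrt{2\log\log t/t}$ is sufficient in dimension one and in no higher dimension.
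\end{rem}

\subsection{Wasserstein balls around the empirical measure}

Let $\Ol=[-C,C]$, let $\widehat P_t:=t^{-1}\sum_{i\le t}\delta_{\omega_i}$, and for deterministic radii $\eps_t\ge0$ put
\begin{equation}\label{eq:emp}
\cP_t(\omega^t):=\{Q:d_{W_1}(Q,\widehat P_t)\le\eps_t\}.
\end{equation}
These are the adaptive sets of \cite[Section~7.1]{NS} for $d=1$.

\begin{thm}\label{thm:emp}
Let $\PP^\TR=P^{\otimes\N}$, where $P$ is any law on $[-C,C]$ with variance $\sigma^2>0$. Let $\cP_t$ be given by \eqref{eq:emp}, and define $\I_1$ by \eqref{eq:I} with $z_t:=\max\{1,\sqrt t\,\eps_t/\sigma\}$.
\begin{itemize}
\item[(i)] If $\I_1=\infty$, then $\Delta_N=1$ almost surely for every $N$.
\item[(ii)] If $\I_1<\infty$ and $(z_t)$ is eventually non-decreasing, then $\Delta_N\to0$ almost surely.
\end{itemize}
\end{thm}

\begin{rem}
Part (i) applies to the radii $H/\sqrt t$ of \cite[Section~7.3.2]{NS} and to the radii $H/t$ mentioned in \cite[Remark~4.2]{NS}. Since $\Delta_N$ can only increase when the sets are made smaller, it also applies to path-dependent radii bounded by these. Thus no fixed confidence level and no amount of historical data make the guarantee uniform in the horizon.
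\end{rem}

\section{Relation to earlier work and our contribution}\label{sec:lit}

The closest result is \cite[Theorem~5.1]{NS}, discussed above. The convergence of adaptive robust values to the true value is studied in \cite[Section~2.4]{BC1} for a given problem. We ask for a one-sided bound that is uniform over problems and horizons. Recent work on robust control with learning treats other questions, namely the inconsistency between successively rebuilt sets \cite{Yanc} and models whose ambiguity does not vanish \cite{MAWG}.

Theorem~\ref{thm:crit} is a version for sets of kernels of the classical theory of merging and absolute continuity \cite{BD,KLS}. Its martingale arguments are related to those of \cite{Vovk}, and \eqref{eq:k} comes from Le Cam's theory of testing between convex sets \cite{LeCam}. We use this criterion as a tool. Our main contributions are Theorems~\ref{thm:gauss} and~\ref{thm:emp}, which to our knowledge are new.

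It has been known since Farrell \cite{Farrell} that time-uniform inference must pay an iterated logarithm. See \cite{HRMS} for confidence sequences and \cite{RM,VW} for recent upper and lower bounds. These results concern coverage. They do not imply our lower bound, because $\Delta_N\to0$ does not require coverage, and the threshold is indeed different. Theorem~\ref{thm:gauss}(i) is moreover exact, pathwise, and valid for arbitrary sets with random diameters. Its proof uses size-biasing, a standard substitute for the second moment method. The proof of Theorem~\ref{thm:emp}(ii) uses the idea, familiar from \cite{Tal}, that the tail of a Gaussian supremum can be governed by its direction of largest variance.

Our results have three limitations. The lower bound for arbitrary sets is proved only for Gaussian observations, and the empirical-measure result only in dimension one. We do not address the upper bounds on $\V^\TR-\V$ in \cite{NS}. Finally, the failure is a long-horizon effect. For $\cP_t=\mathcal B_t$ with constant $z_t=z$, our proof bounds the expectation of $\sum_{t=N}^{T-1}k_t$ by a multiple of $z^{d-4}e^{-z^2/2}\log(T/N)$. We make no negative claim about short horizons such as those in the experiments of \cite{NS}.

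\section{Application: a robust investor in a fair market}\label{sec:app}

The payoffs in Theorem~\ref{thm:crit}(ii) are tailored to the ambiguity sets. The same threshold also appears for a natural strategy.

Let $d=1$ and $\cP_t=\mathcal B_t$ with deterministic radii. Consider a Black--Scholes stock with unit volatility, zero interest rate, and log-returns $\omega_t-\frac12$. An investor who holds the proportion $a_t$ of her wealth in the stock during period $t+1$ has
\[
W_N=1,\qquad W_{t+1}=W_t\exp\big(a_t\omega_{t+1}-a_t^2/2\big).
\]
She follows the one-period robust Kelly rule: she maximizes the worst-case growth rate $a\vartheta-a^2/2$ over $P_\vartheta\in\mathcal B_t$. This gives $a_t=\operatorname{sgn}(\bo_t)(|\bo_t|-\eps_t)_+$.

\begin{prop}\label{prop:kelly}
For every history, horizon $T$, model $\PP\in\mathfrak P$, and $\delta\in(0,1)$,
\[
\PP\Big(\min_{N\le t\le T}W_t\le\delta\Big)\le\delta .
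\]
In the fair market $\PP_0$, however, $W_t\to0$ almost surely if $\I_1=\infty$. If $\I_1<\infty$, then $W_t$ has a positive limit $\PP_0$-almost surely.
\end{prop}

Suppose the investor uses confidence intervals of any fixed level. Every model in her ambiguity set tells her that the chance of ever losing $99\%$ of her wealth is at most $1\%$. In a fair market, that loss occurs with probability one.

\section{Proofs}\label{sec:proofs}

We use the following result twice \cite[Theorem~2]{BD}:
\begin{equation}\label{eq:hunt}
\text{if $Y_n\to Y$ a.s.\ and $(Y_n)$ is uniformly bounded, then }\E[Y_n\mid\F_n]\to\E[Y\mid\F_\infty]\text{ a.s.}
\end{equation}

\subsection{Proof of Section~\ref{sec:crit}}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
For $g\in\mathcal G$, the function
\[
R_g(\omega^t):=P_t^\TR(\omega^t)[1/g]\,\sup_{Q\in\cP_t(\omega^t)}Q[g]
\]
is continuous by Berge's maximum theorem. Apply the Lindel\"of property to the open sets $\{R_g<r\}$ for each rational $r$. This gives a sequence $g_1=1,g_2,\dots$, depending on $t$, with $1-k_t=\inf_jR_{g_j}$. In particular, $k_t$ is Borel.

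\emph{(i)} Write $\E$ for $\E^\TR_{\omega^N}$. Let $v_t(\omega^t)$ be $\Psi_t$ evaluated along $\mathbf a^*$, let $\eta:=\sqrt\kappa\le\frac12$, and put $u_t:=1-\eta v_t$. The actions up to time $t$ depend only on $\omega^t$, so $g:=u_{t+1}(\omega^t,\cdot)$ belongs to $\mathcal G$. By \eqref{eq:dpp}, $\sup_{Q\in\cP_t(\omega^t)}Q[g]=u_t$. Hence \eqref{eq:k} gives
\[
\E[1/u_{t+1}\mid\F_t]\ge(1-k_t)/u_t .
\]
Let $\tau:=T\wedge\inf\{t\ge N:k_N+\dots+k_t>\kappa\}$. The process $u_t^{-1}\prod_{s=N}^{t-1}(1-k_s)^{-1}$, stopped at $\tau$, is a bounded submartingale, and $\prod_{s=N}^{\tau-1}(1-k_s)\ge1-\kappa$. Therefore $(1-\kappa)/u_N\le\E[1/u_\tau]$. Since $1+y\le(1-y)^{-1}\le1+y+2y^2$ on $[0,\frac12]$, we obtain
\[
(1-\kappa)(1+\eta\V)\le1+\eta\,\E[v_\tau]+2\eta^2 .
\]
Thus $\V-\E[v_\tau]\le\kappa/\eta+\kappa+2\eta\le4\sqrt\kappa$. Finally, $\E[v_\tau]\le\E[v_T]+\PP^\TR_{\omega^N}(\tau<T)$ and $v_T=\Psi(\mathbf a^*)$.

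\emph{(ii)} Given $\omega^t$, take the first $j$ with $R_{g_j}\le1-k_t/2$. It exists, and equals $1$ if $k_t=0$. Define the Borel functions
\[
G_t(\omega^t,x):=\frac{g_j(x)}{\sup_{Q\in\cP_t(\omega^t)}Q[g_j]},\qquad E_t:=\prod_{s=N}^{t-1}G_s(\omega^s,\omega_{s+1}).
\]
Then
\begin{equation}\label{eq:E}
\sup_{Q\in\cP_t(\omega^t)}Q[E_{t+1}(\omega^t,\cdot)]=E_t(\omega^t).
\end{equation}
Moreover, $E_t^{-1}\prod_{s=N}^{t-1}(1-k_s/2)^{-1}$ is a non-negative $\PP^\TR_{\omega^N}$-supermartingale. It is almost surely bounded, so $E_t\to\infty$ almost surely on $\mathcal D$.

We may assume $p:=\PP^\TR_{\omega^N}(\mathcal D)>0$. Let $0<\delta<p$. Choose $T>N$ and a compact set $K\subseteq\{E_T\ge1/\delta\}$ of continuations with $\PP^\TR_{\omega^N}(K)>p-\delta$. The Lipschitz payoffs $\Psi^j:=\min\{1,j\operatorname{dist}(\cdot,K)\}$ have true values at most $1-p+\delta$.

Let $\Psi^j_t$ be the associated functions \eqref{eq:dpp}. The continuous functions $U^j_t:=1-\Psi_t^j$ decrease in $j$ to limits $U_t$, and $U_T=\one_K\le\delta E_T$. The maps $Q\mapsto Q[U^j_{t+1}(\omega^t,\cdot)]$ are continuous on the compact set $\cP_t(\omega^t)$ and decrease in $j$. Their maxima therefore converge to the supremum of their limit, that is,
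\[
U_t(\omega^t)=\sup_{Q\in\cP_t(\omega^t)}Q[U_{t+1}(\omega^t,\cdot)].
\]
By \eqref{eq:E} and backward induction, $U_N\le\delta E_N=\delta$. For large $j$, the robust value of $\Psi^j$ is thus at least $1-2\delta$. Hence $\Delta_N\ge p-3\delta$, and we let $\delta\downarrow0$.

\emph{(iii)} The indicator of $\{\sum_{t\ge N}k_t>\kappa\}$ converges to $\one_{\mathcal D}$ as $N\to\infty$. By (i), (ii), and \eqref{eq:hunt},
\[
\one_{\mathcal D}\le\liminf_N\Delta_N\le\limsup_N\Delta_N\le\one_{\mathcal D}+4\sqrt\kappa\qquad\text{almost surely.}
\]
Let $\kappa\downarrow0$ along a sequence.
\end{proof}

\subsection{Proofs of Section~\ref{sec:test}}

We begin with two lower bounds for $\kk$.

\begin{lem}\label{lem:test}
Let $\phi$ be bounded and continuous, and let $\gamma,V>0$. Suppose that
\[
P[\phi]-\sup_{Q\in\cQ}Q[\phi]\ge\gamma,\qquad\operatorname{Var}_P(\phi)\le V,\qquad\gamma\|\phi-P[\phi]\|_\infty\le2V .
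\]
Then $\kk(P,\cQ)\ge\gamma^2/(8V)$.
\end{lem}

\begin{proof}
Take $\lambda:=\gamma/(4V)$ and $g:=1+\lambda(\phi-P[\phi])$, so that $|g-1|\le\frac12$. Then $\sup_QQ[g]\le1-\lambda\gamma$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le\frac12$, we also have $P[1/g]\le1+2\lambda^2V=1+\lambda\gamma/2$. The product is at most $1-\lambda\gamma/2$.
\end{proof}

\begin{lem}\label{lem:anti}
Let $\cQ$ have $d_{W_1}$-diameter at most $2\eps$. If $0<\gamma\le\frac1{10}$ and $2\eps+3\gamma\le\|\theta-\theta'\|\le1$, then
\[
\max\{\kk(P_\theta,\cQ),\kk(P_{\theta'},\cQ)\}\ge\gamma^2/8 .
\]
\end{lem}

\begin{proof}
Let $\delta:=\|\theta'-\theta\|$ and $Y(x):=\langle x-\frac12(\theta+\theta'),\theta'-\theta\rangle/\delta$. Let $\phi$ be $Y$ truncated at $\pm1/\gamma$. Under $P_\theta$ and $P_{\theta'}$, the variable $Y$ has law $\mathcal N(-\delta/2,1)$ and $\mathcal N(\delta/2,1)$, respectively. In both cases $\operatorname{Var}(\phi)\le1$ and $\E|Y-\phi|\le\gamma^2\,\E|Y|^3\le5\gamma^2\le\gamma/2$. Hence
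\[
P_{\theta'}[\phi]-P_\theta[\phi]\ge\delta-\gamma\ge2\eps+2\gamma .
\]
As $\phi$ is $1$-Lipschitz, the numbers $Q[\phi]$, $Q\in\cQ$, lie in an interval of length $2\eps$. So either $P_{\theta'}[\phi]-\sup_QQ[\phi]\ge\gamma$ or $\inf_QQ[\phi]-P_\theta[\phi]\ge\gamma$. Apply Lemma~\ref{lem:test} to $\phi$ or $-\phi$ with $V=1$.
\end{proof}

We write $\lesssim$ and $\asymp$ for inequalities up to constants depending only on $d$. For $z\ge1$, define the shell
\[
\mathbb S(z):=\{x\in\R^d:z+1/z\le\|x\|\le z+2/z\}.
\]
For a standard normal vector $Z$, integration in polar coordinates with $\|x\|=z+y/z$ gives
\begin{equation}\label{eq:tails}
\PP(Z\in\mathbb S(z))\asymp z^{d-2}e^{-z^2/2},\qquad\E\big[(\|Z\|-z)_+^2\big]\lesssim z^{d-4}e^{-z^2/2}\qquad(z\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\varphi$ be the standard normal density. We work under the probability measure
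\[
\MM(d\theta,d\omega):=\varphi(\omega_1)\,\PP_\theta(d\omega)\,d\theta ,
\]
with expectation $\E$. A measurable property holds $\MM$-almost surely if and only if it holds $\PP_\theta$-almost surely for almost every $\theta$.

Given $\F_t$, $t\ge1$, the vector $X_t:=\sqrt t\,(\theta-\bo_t)$ is standard normal. Given $\F_t$ and $\theta$, the later observations are i.i.d.\ with law $P_\theta$. Also, $\theta=\lim_t\bo_t$ almost surely, so every random variable below is $\F_\infty$-measurable up to null sets. Finally, $k_t=\kk(P_\theta,\cP_t(\omega^t))$ is a supremum of continuous functions of $(\theta,\omega^t)$, and hence Borel.

\smallskip
\emph{Proof of (ii).} Put $b_t:=(\|\theta-\bo_t\|-\eps_t)_+$. Since $\int\sqrt{dP_\theta\,dP_\vartheta}=e^{-\|\theta-\vartheta\|^2/8}$, inequality \eqref{eq:hell} gives
\begin{equation}\label{eq:kb}
k_t\le b_t^2/4 .
\end{equation}
By \eqref{eq:tails}, $c_t:=\E[b_t^2\mid\F_t]\lesssim t^{-1}z_t^{d-4}e^{-z_t^2/2}$. When $\sqrt t\,\eps_t<1$, this follows instead from $c_t\le d/t$. For every $m$,
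\[
\E\Big[\sum_tb_t^2\,\one\{c_1+\dots+c_t\le m\}\Big]\le m .
\]
Hence $\sum_tb_t^2<\infty$ almost surely on $\{\I_d<\infty\}$, and Theorem~\ref{thm:crit}(iii) applies.

\smallskip
\emph{Proof of (i).} By Theorem~\ref{thm:crit}(iii), it suffices to show that $\sum_tk_t=\infty$ almost surely on $\{\I_d=\infty\}$.

\smallskip
\emph{Step 1: every set misses half of a shell.}
Call $t$ \emph{active} if $t\ge1100$ and $z_t^2\le4\log t$. The inactive times contribute a finite amount to $\I_d$, since $z^{d-4}e^{-z^2/2}\lesssim e^{-z^2/4}$.

Let $t$ be active and $x\in\mathbb S(z_t)$. The distance between the points $\bo_t\pm x/\sqrt t$ is at least $2\eps_t+2/(z_t\sqrt t)$ and at most $6z_t/\sqrt t\le1$. Apply Lemma~\ref{lem:anti} with $\gamma=1/(2z_t\sqrt t)$. At one of these two points $\vartheta$, we get $\kk(P_\vartheta,\cP_t(\omega^t))\ge1/(32tz_t^2)$. Define
\[
H_t:=\Big\{t\text{ is active},\ X_t\in\mathbb S(z_t),\ k_t\ge\frac1{32tz_t^2}\Big\},\qquad
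\xi_t:=\frac{\one_{H_t}}{tz_t^2},\qquad w_t:=\E[\xi_t\mid\F_t].
\]
By the symmetry of the normal law, at active times
\begin{equation}\label{eq:half}
\MM(H_t\mid\F_t)\ge\tfrac12\,\MM(X_t\in\mathbb S(z_t)\mid\F_t).
\end{equation}
Thus $\sum_tw_t=\infty$ on $\{\I_d=\infty\}$ by \eqref{eq:tails}. Since $k_t\ge\xi_t/32$, it remains to prove that
\begin{equation}\label{eq:goal}
\sum_t\xi_t=\infty\quad\text{almost surely on }\Big\{\sum_tw_t=\infty\Big\}.
\end{equation}
This is not a conditional Borel--Cantelli statement, because $\xi_t$ depends on $\theta$. We must exclude that the sets keep missing the same unlikely values of $\theta$.

\smallskip
\emph{Step 2: what can follow a hit of the shell.}
Fix $n\ge1$ and put
\[
\chi_s:=\one\{s\ge n,\ w_n+\dots+w_{s-1}<1\},\qquad S_t:=\sum_{s\ge t}\chi_s\xi_s .
\]
Each $\chi_s$ is $\F_s$-measurable. As $w_s\le1$, we have $\sum_s\chi_sw_s\le2$, and this sum is at least $1$ on $\{\sum_sw_s=\infty\}$. We claim that there is a constant $M$, depending only on $d$, such that
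\begin{equation}\label{eq:claim}
\E\big[\xi_t\one\{S_t\le M\}\mid\F_t\big]\ge w_t/2\qquad\text{for all }t.
\end{equation}

Fix a path $\omega^t$ for which $t$ is active. For the rest of this step, $\MM$ and $\E$ are conditional on $\omega^t$. Put
\[
z:=z_t,\qquad u:=\lceil tz^2\rceil,\qquad A:=\bo_t+t^{-1/2}\,\mathbb S(z),\qquad L_s:=\MM(\theta\in A\mid\F_s).
\]
Let $\widetilde\MM$ be $\MM$ conditioned on $\{\theta\in A\}$, with expectation $\widetilde\E$. Its density on $\F_s$ is $L_s/L_t$. By \eqref{eq:half}, the claim \eqref{eq:claim} follows once we show that
\begin{equation}\label{eq:palm}
\widetilde\MM(S_t>M)\le1/4 .
\end{equation}
Given $\theta$, we have for $s\ge t$ that
\begin{equation}\label{eq:OU}
X_s=\sqrt{t/s}\,X_t+\zeta_s,\qquad\zeta_s\sim\mathcal N\big(0,(1-t/s)I_d\big).
\end{equation}

\emph{(a) Times before $u$.} On $H_s$ we have $\|X_s\|\le3z_s$. Hence $\xi_s\le s^{-1}\min\{1,9/\|X_s\|^2\}$, however $z_s$ was chosen. Under $\widetilde\MM$, the first term in \eqref{eq:OU} has norm at least $y:=z\sqrt{t/s}$. By Chebyshev's inequality, $\|\zeta_s\|>y/2$ has probability at most $4d/y^2$. Therefore
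\[
\widetilde\E[\xi_s]\le\frac{4d+36}{sy^2}=\frac{4d+36}{tz^2},\qquad\text{and so}\qquad\widetilde\E\Big[\sum_{t\le s<u}\xi_s\Big]\le4d+36 .
\]

\emph{(b) From time $u$ on, the data reveal the hit.} By \eqref{eq:OU}, $\|X_u\|\le3+\|\zeta_u\|$ under $\widetilde\MM$. Thus $\|X_u\|\le3+4\sqrt d$ with $\widetilde\MM$-probability at least $15/16$.

The shell $A$ has thickness $1/(z\sqrt t)\ge1/\sqrt u$. So $\theta\in A$ lies in a closed ball of radius $1/(2\sqrt u)$ contained in $A$. If $\|X_u\|\le3+4\sqrt d$, this ball lies within distance $(4+4\sqrt d)/\sqrt u$ of $\bo_u$. Since $L_u$ is the mass of $A$ under $\mathcal N(\bo_u,I_d/u)$, there is $\eta_0>0$, depending only on $d$, with
\[
\widetilde\MM(L_u\ge\eta_0)\ge15/16 .
\]
Let $\eta:=\eta_0/16$ and $\tau:=\inf\{s\ge u:L_s<\eta\}$. Markov's inequality and $\E[L_u]=L_t$ give
\[
\widetilde\MM(L_u\ge\eta_0,\ \tau<\infty)=\frac{\E\big[L_\tau\one\{L_u\ge\eta_0,\ \tau<\infty\}\big]}{L_t}\le\frac{\eta\,\MM(L_u\ge\eta_0)}{L_t}\le\frac1{16}.
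\]
Hence $\widetilde\MM(\tau<\infty)\le1/8$.

\emph{(c) Times from $u$ on.} For $s\ge u$,
\[
\widetilde\E\big[\chi_s\xi_s\one\{L_s\ge\eta\}\big]
\le\frac{\E\big[\chi_sw_s\one\{L_s\ge\eta\}\big]}{L_t}
\le\frac{\E[\chi_sw_sL_s]}{\eta L_t}
=\frac{\widetilde\E[\chi_sw_s]}{\eta}.
\]
The sum of the right-hand sides is at most $2/\eta$.

On $\{\tau=\infty\}$, the variable $S_t$ is at most
\[
\sum_{t\le s<u}\xi_s+\sum_{s\ge u}\chi_s\xi_s\one\{L_s\ge\eta\}.
\]
By (a), (b), (c), and Markov's inequality, \eqref{eq:palm} holds with $M:=8(4d+36+2/\eta)$.

\smallskip
\emph{Step 3: conclusion.}
Since $S_t$ is non-increasing in $t$, the sum $\sum_t\chi_t\xi_t\one\{S_t\le M\}$ equals $S_t$ at the first time with $S_t\le M$, and is zero if there is no such time. It is therefore at most $\min\{M,\sum_{t\ge n}\xi_t\}$. By \eqref{eq:claim},
\[
\E\Big[\min\Big\{M,\sum_{t\ge n}\xi_t\Big\}\Bigm|\F_n\Big]\ge\frac12\,\E\Big[\sum_t\chi_tw_t\Bigm|\F_n\Big]\ge\frac12\,\MM\Big(\sum_tw_t=\infty\Bigm|\F_n\Big).
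\]
Let $n\to\infty$ and use \eqref{eq:hunt}. We obtain $M\one\{\sum_t\xi_t=\infty\}\ge\frac12\one\{\sum_tw_t=\infty\}$ almost surely, which is \eqref{eq:goal}.

\smallskip
\emph{Proof of (iii).} Both kinds of balls satisfy the hypotheses of (i) and (ii), because $d_{W_1}\le d_{W_q}$ and $d_{W_q}(P_\vartheta,P_{\vartheta'})=\|\vartheta-\vartheta'\|$. By translation invariance, the law of $(k_t,b_t)_{t\ge1}$ under $\PP_\theta$ does not depend on $\theta$. The conclusions about $\sum_tk_t$ therefore hold for every $\theta$, and we apply Theorem~\ref{thm:crit}(ii) and (iii).
\end{proof}

The proof, together with \eqref{eq:kb}, also shows the following. For deterministic radii and every $\theta$, we have $\PP_\theta$-almost surely
\begin{equation}\label{eq:series}
\sum_t(\|\bo_t-\theta\|-\eps_t)_+^2=\infty\quad\Longleftrightarrow\quad\I_d=\infty .
\end{equation}

For Theorem~\ref{thm:emp} we use two classical results on the empirical distribution function $\Gamma_t$ of i.i.d.\ uniform variables $U_1,\dots,U_t$. Put $\lambda_t:=\sqrt{2\log\log t}$.
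\begin{itemize}
\item Koml\'os--Major--Tusn\'ady \cite{KMT}: on a suitable probability space there are independent Brownian bridges $B_i$ such that, almost surely,
\[
\sup_u\Big|t(u-\Gamma_t(u))-\sum_{i\le t}B_i(u)\Big|=O(\log^2t).
\]
\item Finkelstein \cite{Fink}: almost surely, the functions $u\mapsto\sqrt t\,(u-\Gamma_t(u))/\lambda_t$ form a relatively compact sequence in the supremum norm. Its limit points lie in the set $\mathcal K$ of absolutely continuous $f$ with $f(0)=f(1)=0$ and $\int_0^1(f')^2\le1$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Let $X\sim P$ have mean $\mu$ and distribution function $F$, and realize $\omega_i=F^{-1}(U_i)$ on the above space. Integrals in $x$ are taken over $[-C,C]$. Put
\[
v:=F(1-F),\qquad h(x):=\E\big[(X-\mu)\one\{X>x\}\big]\ge0,\qquad D_t:=F-\Gamma_t\circ F .
\]
Then $\int h=\sigma^2$, $\int D_t=\bo_t-\mu$, and $\|D_t\|_1=d_{W_1}(P,\widehat P_t)$.

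The Gaussian process $Y_t:=t^{-1/2}\sum_{i\le t}B_i\circ F$ has the covariance of $x\mapsto\one\{X>x\}$. Hence $Z_t:=\sigma^{-1}\int Y_t$ is standard normal, and its covariance with $Y_t(x)$ is $h(x)/\sigma$. Moreover, $(\sqrt t\,Z_t)_{t\ge1}$ is a standard Gaussian random walk. The remainder $R_t:=Y_t-Z_th/\sigma$ is independent of $Z_t$. It satisfies $\int R_t=0$ and $\operatorname{Var}R_t(x)\le v(x)$, and it vanishes where $v=0$. Almost surely,
\begin{equation}\label{eq:dec}
\sqrt t\,D_t=Z_th/\sigma+R_t+e_t,\qquad\|e_t\|_\infty=O(t^{-1/2}\log^2t).
\end{equation}

\smallskip
\emph{Proof of (i).} Every $Q\in\cP_t$ has its mean within $\eps_t$ of $\bo_t$. Lemma~\ref{lem:test}, with $\phi(x)=\pm x$ and $V=4C^2$, gives $k_t\ge\gamma_t^2/(32C^2)$ for $\gamma_t:=(|\bo_t-\mu|-\eps_t)_+$. Integrating \eqref{eq:dec}, we find
\[
\gamma_t\ge\sigma t^{-1/2}(|Z_t|-z_t)_+-O(t^{-1}\log^2t).
\]
The error term is square summable. By \eqref{eq:series} with radii $z_t/\sqrt t$, we have $\sum_tt^{-1}(|Z_t|-z_t)_+^2=\infty$ almost surely. Hence $\sum_tk_t=\infty$ almost surely, and Theorem~\ref{thm:crit}(ii) applies.

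\smallskip
\emph{Proof of (ii).} Monotonicity and $\I_1<\infty$ give $z_t^{-3}e^{-z_t^2/2}\log t=O(1)$. So $\liminf_tz_t/\lambda_t\ge1$, and $\eps_t=\sigma z_t/\sqrt t$ for large $t$. Call $t$ \emph{exceptional} if $\|D_t\|_1>\eps_t$. At all other times $k_t=0$.

\smallskip
\emph{Step 1: at exceptional times the error points in the direction $\pm h$.}
For $f\in\mathcal K$ we have $f(F(x))=\int_0^1f'(u)\one\{F^{-1}(u)\le x\}\,du$. Since $\int_0^1f'=0$, it follows that
\[
\int f\circ F=\int_0^1f'(u)\big(\mu-F^{-1}(u)\big)\,du\le\sigma .
\]
Equality holds only for $f_*(u):=\sigma^{-1}\int_0^u(\mu-F^{-1})$. This function is concave and positive on $(0,1)$, and $f_*\circ F=h/\sigma$. As $|f|\in\mathcal K$, we get $\|f\circ F\|_1\le\sigma$, with equality only for $f=\pm f_*$.

At large exceptional times, $\|\sqrt t\,D_t/\lambda_t\|_1>\sigma z_t/\lambda_t$. By Finkelstein's theorem, the only possible limit points of $\sqrt t\,D_t/\lambda_t$ along such times are $\pm h/\sigma$. Thus, almost surely, along exceptional times
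\begin{equation}\label{eq:exc}
z_t/\lambda_t\to1,\qquad|Z_t|/z_t\to1,\qquad\|R_t\|_\infty/z_t\to0 .
\end{equation}

\smallskip
\emph{Step 2: the remainder has little effect.}
Let $c_0:=\E[(X-\mu)_+]=\E[(X-\mu)_-]>0$. Where $v(x)>0$,
\[
h(x)=v(x)\big(\E[X\mid X>x]-\E[X\mid X\le x]\big)\ge c_0v(x).
\]
Indeed, if $x\ge\mu$, the two conditional means are at least $\mu+c_0$ and at most $\mu$, respectively. If $x<\mu$, they are at least $\mu$ and at most $\mu-c_0$.

Choose $\delta>0$ so small that $J:=\{x:0<v(x)\le\delta\}$ has Lebesgue measure $|J|\le c_0/2$. With $c_1:=c_0/(2\sigma)$, define
\[
r_t:=\frac2\sigma\int_J\big(|R_t(x)|-c_1z_tv(x)\big)_+\,dx .
\]
Let $y\ge z_t/2$ and $\|R_t\|_\infty\le c_1\delta z_t$. Then $yh/\sigma\ge c_1z_tv$, so the negative part of $yh/\sigma+R_t$ vanishes outside $J$. Use $\|f\|_1=\int f+2\int f_-$, and argue symmetrically for negative $y$. This gives
\begin{equation}\label{eq:norm}
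\|yh/\sigma+R_t\|_1\le\sigma(|y|+r_t)\qquad\text{if }|y|\ge z_t/2\text{ and }\|R_t\|_\infty\le c_1\delta z_t .
\end{equation}
Next, put $\beta:=2z_t|J|/\sigma\le2c_1z_t$. If $|J|>0$, Jensen's inequality for the average over $J$ yields
\begin{equation}\label{eq:mgf}
\E[e^{z_tr_t}]\le\sup_{x\in J}\E\Big[e^{\beta(|R_t(x)|-c_1z_tv(x))_+}\Big]\le\sup_{x\in J}\Big(1+2e^{(\beta^2/2-\beta c_1z_t)v(x)}\Big)\le3 .
\end{equation}
If $|J|=0$, then $r_t=0$ and the same bound holds.

\smallskip
\emph{Step 3: a small tilt of $P$ lies in the ball.}
Put $s_t:=r_t+1/z_t$. By \eqref{eq:exc}, at all sufficiently large exceptional times,
\[
s_t\le z_t/2,\qquad|Z_t|\ge z_t/2,\qquad\|R_t\|_\infty\le c_1\delta z_t .
\]
At such a time, let $y_t$ be the point of $[-(z_t-s_t),z_t-s_t]$ nearest to $Z_t$, so that $|y_t|\ge z_t/2$. Put
\[
\eta_t:=\frac{Z_t-y_t}{\sigma\sqrt t},\qquad Q_t(dx):=\big(1+\eta_t(x-\mu)\big)P(dx).
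\]
Since $\eta_t\to0$, the measure $Q_t$ is eventually a probability measure. Its distribution function is $F-\eta_th$. By \eqref{eq:dec}, \eqref{eq:norm}, and $z_t\sim\lambda_t$,
\[
\sqrt t\,d_{W_1}(Q_t,\widehat P_t)=\|y_th/\sigma+R_t+e_t\|_1\le\sigma z_t-\sigma/z_t+2C\|e_t\|_\infty\le\sigma z_t
\]
at all sufficiently large exceptional times. Hence $Q_t\in\cP_t$.

From \eqref{eq:hell} and $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$, we obtain $k_t\le\eta_t^2\sigma^2$. Thus, almost surely, for all large $t$,
\[
k_t\le t^{-1}(|Z_t|-z_t+s_t)_+^2\,\one\{s_t\le z_t/2\}.
\]
The variables $Z_t$ and $s_t$ are independent. For $z_t\ge2$, \eqref{eq:tails} and \eqref{eq:mgf} bound the expectation of the right-hand side by a constant times
\[
t^{-1}z_t^{-3}e^{-z_t^2/2}\,\E[e^{z_ts_t}]\le3e\,t^{-1}z_t^{-3}e^{-z_t^2/2}.
\]
This is summable. So $\sum_tk_t<\infty$ almost surely, and Theorem~\ref{thm:crit}(iii) completes the proof.
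\end{proof}

\subsection{Proof of Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:kelly}]
Every $P_\vartheta\in\mathcal B_t$ satisfies $a_t\vartheta\ge a_t^2$. Hence
\[
\int e^{-a_tx+a_t^2/2}\,P_\vartheta(dx)=e^{a_t^2-a_t\vartheta}\le1 .
\]
So $1/W$ is a supermartingale under every $\PP\in\mathfrak P$, and the first claim is the maximal inequality.

Under $\PP_0$ we have $\log W_t=M_t-\frac12\langle M\rangle_t$, where $M_t:=\sum_{s=N}^{t-1}a_s\omega_{s+1}$ is a square-integrable martingale and
\[
\langle M\rangle_\infty=\sum_{s\ge N}(|\bo_s|-\eps_s)_+^2 .
\]
By \eqref{eq:series}, this sum is almost surely infinite if $\I_1=\infty$, and almost surely finite otherwise. In the first case $M_t/\langle M\rangle_t\to0$, so $W_t\to0$. In the second case $M_t$ converges, so $W_t$ has a positive limit.
\end{proof}

\end{document}
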